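# On the Completeness of Invariant Geometric Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant geometric models see a point cloud only through quantities such as distances and angles. Li, Wang, Kang and Zhang proved that one such model, GeoNGNN, is E(3)-complete on fully connected graphs when it has five inner layers. Their proof, like the earlier one for the 2-FWL test, rebuilds the cloud region by region. In this work, we give a self-contained proof of about one page that needs no reconstruction. The difference of two indistinguishable clouds is odd under two reflections, hence periodic in the angle, and it cannot be positive anywhere in one period. The proof uses three inner layers. It also yields the companion theorems on DisGNN, geometric subgraph GNNs, DimeNet, SphereNet and GemNet. By a separate argument, we show that two inner layers already suffice.

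## 1 Introduction

A model for 3D point clouds should return the same output when the points are renumbered or moved by an isometry. It is *E(3)-complete* if these are the only changes it cannot detect. Message passing on pairwise distances (DisGNN) has the required invariance but is not complete (Pozdnyakov & Ceriotti, 2022).

Li et al. (2025) showed that a small change repairs this. Their main theorem is the completeness of GeoNGNN, which runs DisGNN once for each choice of a marked node. From it they deduce the completeness of a wide family of other models. The proof locates two anchors, finds an empty wedge, and recovers the points by repeatedly reflecting the region already understood.

In this work, we show that **the reconstruction can be dropped**. Completeness is a uniqueness statement, so we align two clouds with the same output and subtract one from the other. The difference is invariant under a rotation, and it is enough to inspect it on a single wedge. We also show that **the anchors need not be located**: with the marked node as origin, a row sum of the Gram matrix supplies the only axis we need. The entire proof of the main theorem is in Appendices A.1 and A.2, and it uses only elementary Euclidean geometry.

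No strength is lost. The proof covers every cloud, including planar clouds, coincident points and node features, and it **lowers the number of inner layers from five to three**. An additional argument, which the main proof does not use, lowers it to two.

## 2 Related Works

The closest earlier proofs are those of Delle Rose et al. (2023) and Li et al. (2025). Delle Rose et al. show that three iterations of the folklore Weisfeiler–Leman test $(d-1)$-FWL are complete in $\mathbb R^d$. In the plane, they compute distances to the barycenter and choose a point and its angularly nearest neighbor. They then reconstruct the cloud while a "forbidden" region grows under two reflections. Li et al. carry out a similar reconstruction around an axis in $\mathbb R^3$. We take the two mirrors and the empty wedge from these works. The reductions between architectures in Sections 5.2 and 5.3 are shortened versions of those of Li et al.

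That a function odd under two reflections is invariant under a rotation is a classical observation. It appears in uniqueness problems for circular means (Agranovsky & Quinto, 1996) and for Fourier transforms of measures on a circle (Lev, 2011). García et al. (2026) adapt the reconstruction of Delle Rose et al. to stable pair colorings of planar graphs. Elsewhere in their proof they derive rotational invariance of a discrepancy from reflection identities, and exclude the discrepancy by planarity. Our contribution is to let this mechanism replace the whole reconstruction in the completeness theorem, with a fixed number of distance-only layers.

Inner products with the barycenter are row means of the Gram matrix, a fact that Keresztély et al. (2026) use to design features. Dym et al. (2026) prove completeness of a different, equivariant architecture, using Leech's classification of balanced sets and a computer-assisted case analysis.

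## 3 Preliminary

### 3.1 Notations and Definitions

A point cloud $P$ consists of points $p_1,\dots,p_n\in\mathbb R^3$ with features $x_1,\dots,x_n$, which are constant in the unlabeled case. We write $d_{jk}=|p_j-p_k|$ and use $\{\!\{\cdot\}\!\}$ for multisets. Primed symbols refer to a second cloud $P'$. Two clouds are *isomorphic* if an isometry and a renumbering carry one onto the other, preserving features.

**Definition 3.1 (Identify, E(3)-complete).** An invariant model *identifies* $P$ if every cloud with the same output is isomorphic to $P$. It is *E(3)-complete* if it identifies every cloud.

As in Li et al. (2025), models are taken in their maximally expressive form, with all intermediate functions injective. We may therefore identify each representation with the data from which it is computed, and we call it a *color*. One quantity *determines* another if the second is a function of the first, with the same function for both clouds.

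### 3.2 DisGNN

On the fully connected graph, DisGNN refines initial colors $h_j^{(0)}$, by default the features, by

$$h_j^{(l+1)}=\Big(h_j^{(l)},\ \{\!\{(h_k^{(l)},d_{jk})\mid k\in[n]\}\!\}\Big).\tag{1}$$

It outputs the multiset of final colors. We use (1) through the following matching property.

> **(M)** If $h_j^{(l+1)}=h_{j'}'^{(l+1)}$, then $j$ and $j'$ have equal colors in all earlier rounds, and there is a bijection $k\mapsto k'$ between the nodes of $P$ and $P'$ with $h_k^{(l)}=h_{k'}'^{(l)}$ and $d_{jk}=d'_{j'k'}$.

## 4 When Does DisGNN Determine a Cloud?

DisGNN succeeds once the colors record the distance to an origin and single out one nonzero vector.

**Lemma 4.1 (One axis suffices).** *Let $P$ and $P'$ carry initial colors that determine the norm of each point. Suppose that*

$$v=\sum_k m(h_k^{(0)})\,p_k\neq0$$

*for some real function $m$ on colors. Let $a$ be a node of $P$ farthest from the axis $\mathbb Rv$. If $h_a^{(3)}=h_{a'}'^{(3)}$ for some node $a'$ of $P'$, then an orthogonal map carries $P'$ onto $P$, preserving initial colors.*

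**Key idea.** After two rounds, an off-axis node sees every point up to reflection in the plane through that node and the axis. The third round lets us align two such planes in both clouds: that of $a$, and that of its angularly nearest neighbor, at angle $\alpha$. The difference $P-P'$ is odd under both reflections, so it has angular period $2\alpha$. In one period around $a$, all points of $P$ lie on the mirrors, where an odd function vanishes. The difference is thus nowhere positive, and being odd, it is zero.

Following Li et al., call $P$ *$\mathcal A$-asymmetric*, for a node encoding $\mathcal A$, if some weighted center $\sum_k m_kp_k/\sum_k m_k$ differs from the centroid, where $m_k$ is a real function of the encoding of node $k$. Let $\mathcal C$ encode a node by its distance to the centroid. Let $\mathcal D$ encode it by its DisGNN color once the color partition is stable.

**Theorem 4.2 (Asymmetric clouds; Li et al., Theorem 4.2).** *Every $\mathcal C$-asymmetric cloud is $\mathcal D$-asymmetric. Every $\mathcal D$-asymmetric cloud is identified by DisGNN with at least $n+2$ layers.*

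**Key idea.** Apply Lemma 4.1 with the centroid as origin. Asymmetry provides the vector $v$.

## 5 Complete Invariant Geometric Models

Throughout this section, all cutoffs and subgraph radii are infinite, as in the theorems of Li et al. Full proofs are in the appendices.

### 5.1 GeoNGNN: The Marked Node as Origin

For each node $i$, GeoNGNN runs $N_{\rm in}$ rounds of (1) from the initial colors

$$h_{ij}^{(0)}=(x_j,\ d_{ij},\ \mathbf 1_{i=j}),\qquad j\in[n],$$

producing colors $h_{ij}^{(l)}$. It then gives node $i$ the color $\{\!\{h_{ij}^{(N_{\rm in})}\mid j\in[n]\}\!\}$, runs $N_{\rm out}$ further rounds of (1), and pools. Its output determines the multiset of all $h_{ij}^{(l)}$ for each $l\le N_{\rm in}$.

**Theorem 5.1 (Main theorem).** *Every cloud $P$ has nodes $i,a$ such that any cloud $P'$ with $h_{i'a'}'^{(3)}=h_{ia}^{(3)}$ for some $i',a'$ is isomorphic to $P$. In particular, GeoNGNN is E(3)-complete whenever $N_{\rm in}\ge3$ and $N_{\rm out}\ge0$.*

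Theorem 5.1 of Li et al. is the last assertion with $N_{\rm in}\ge5$.

**Key idea.** Apply Lemma 4.1 with the marked node as origin and $m\equiv1$. Then $v\ne0$ unless the marked node lies at the centroid.

### 5.2 Geometric Subgraph GNNs

A geometric subgraph GNN starts from $s_{ij}^{(0)}=(x_i,x_j,\mathbf 1_{i=j})$. Each layer keeps $s_{ij}$ and appends a fixed list of aggregations. The two *local* aggregations are

$$\{\!\{(s_{ik},d_{jk})\mid k\in[n]\}\!\}\qquad\text{and}\qquad\{\!\{(s_{kj},d_{ik})\mid k\in[n]\}\!\}.$$

The output pools over one index and then over the other, in either order.

**Theorem 5.2 (Subgraph GNNs; Li et al., Theorem 5.3).** *A geometric subgraph GNN with at least one local aggregation and at least four layers is E(3)-complete.*

**Key idea.** Four layers determine the colors $h^{(3)}$. Since a single such color identifies the cloud, the order of pooling is irrelevant.

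### 5.3 DimeNet, SphereNet and GemNet

We use these models as formalized by Li et al. (2025, Appendix B.6). As in their proof, the points are distinct here, and aggregations include the end nodes of an edge. All three models start from $e_{ij}^{(0)}=(x_i,x_j,d_{ij})$, keep $e_{ij}$ at each update, and finally pool over all pairs.

- DimeNet aggregates $e_{ki}$ together with the angle $\angle kij$, over all $k$.
- SphereNet, in its E(3)-invariant form, aggregates the same data and also uses node representations.
- GemNet aggregates $e_{kr}$ together with the lengths, angles and dihedral angle of the path $i,j,r,k$, over all $k,r$.

**Theorem 5.3 (Edge-based models; Li et al., Theorem 5.4).** *DimeNet, SphereNet and GemNet with at least four layers are E(3)-complete.*

**Key idea.** By the law of cosines, each update contains the GeoNGNN update with two indices transposed. One extra layer undoes the transposition.

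### 5.4 Summary and Discussion

**What has been removed.** The table compares the proofs step by step. Its first column of methods describes the simplest case treated by Delle Rose et al.

| Step | Delle Rose et al. (plane) | Li et al. | This proof |
|---|---|---|---|
| Reference frame | Barycenter lemma | Lemma locating weighted centers | A row sum |
| Empty wedge | Nearest neighbor of one node | Minimum over all pairs | Nearest neighbor of one node |
| Points on the mirrors | Found and deleted first | Found and recorded first | Odd functions vanish there |
| Other points | Iterative deletion, with a growing forbidden region | Iterative recovery, wedge by wedge | One application of periodicity |

In particular, there is no algorithm whose invariant and termination must be checked.

**Fewer layers.** With a longer argument, one mirror is enough.

**Theorem 5.4 (Two layers suffice).** *Theorem 5.1 holds with $2$ in place of $3$.*

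**Key idea.** Mark a node farthest from the centroid, so that it sees all other points in an open hemisphere. Suppose that $P$ differs both from $P'$ and from the mirror image of $P'$. Then each point of either difference has at least two angularly farthest points in the other. This is impossible in a hemisphere.

The 2-FWL color of $(i,j)$ after $l$ iterations determines $h_{ij}^{(l)}$, since its update has the color of $(k,j)$ in place of $d_{jk}$. Hence two iterations of 2-FWL are complete in $\mathbb R^3$. The best earlier bound known to us is three (Delle Rose et al., 2023).

## 6 Conclusion and Limitation

**Conclusion.** The completeness theorems of Li et al. follow from one short lemma, proved by subtracting two clouds and composing two reflections.

**Limitation.** Like the original theorems, ours assume full connectivity, exact distances and injective aggregation. We do not decide whether one inner layer suffices when $N_{\rm out}=0$.

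## References

M. Agranovsky and E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *Journal of Functional Analysis*, 139, 1996.

V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache and P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023. arXiv:2303.12853.

N. Dym, T. Amir, G. C. Dang and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

A. García, P. Montealegre, M. Ríos-Wilson and J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.

Z. Keresztély, Z. Sun, I. Batatia, F. Huszár, C. Ortner and G. Csányi. BAD is good: Barycentre augmented distances are informative high body order features. arXiv:2612.13189, 2026.

N. Lev. Uniqueness theorems for Fourier transforms. *Bulletin des Sciences Mathématiques*, 135, 2011.

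Z. Li, X. Wang, S. Kang and M. Zhang. On the completeness of invariant geometric deep learning models. *ICLR*, 2025. arXiv:2402.04836.

S. N. Pozdnyakov and M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. *Machine Learning: Science and Technology*, 3:045020, 2022.

## A Proofs of the Main Conclusions

### A.1 Proof of Lemma 4.1

**Align.** Define $v'$ from $P'$ with the same function $m$. Since

$$2\langle p_j,p_k\rangle=|p_j|^2+|p_k|^2-d_{jk}^2,$$

the colors of two nodes and their distance determine their inner product. Hence $h_j^{(1)}$ determines $\langle p_j,v\rangle=\sum_k m(h_k^{(0)})\langle p_j,p_k\rangle$. By (M), the two clouds have the same multiset of colors $h^{(1)}$. As $|v|^2=\sum_j m(h_j^{(0)})\langle p_j,v\rangle$, it follows that $|v|=|v'|$.

Write $H_j=\operatorname{span}(v,p_j)$. If $P\subset H_a$, put $b=a$. Otherwise $p_a$ is off the axis, and we measure the azimuth $\theta\in(-\pi,\pi]$ about the axis from $p_a$. In this case, let $b$ be a node outside $H_a$ with the least $|\theta|$, and orient $\theta$ so that $\theta(p_b)=\alpha\in(0,\pi)$.

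By (M), some node $b'$ satisfies $h_b^{(2)}=h_{b'}'^{(2)}$ and $d_{ab}=d'_{a'b'}$. The triples $(v,p_a,p_b)$ and $(v',p'_{a'},p'_{b'})$ therefore have the same Gram matrix. After applying an orthogonal map to $P'$, we may assume that they are equal.

**Subtract.** Let $j\in\{a,b\}$. Applying (M) to $h_j^{(2)}=h_{j'}'^{(2)}$ pairs the nodes of $P$ with those of $P'$. Partners have the same initial color, the same norm, and the same inner products with $v$ and $p_j$, hence the same projection onto $H_j$. If $P\subset H_a$, partners coincide and we are done. Otherwise $H_j$ is a plane, and partners either coincide or are exchanged by the reflection $\sigma_j$ in $H_j$.

Fix an initial color. For $z\in\mathbb R^3$, let $f(z)$ be the number of nodes of that color located at $z$ in $P$, minus the corresponding number in $P'$. The two pairings give

$$f\circ\sigma_a=-f=f\circ\sigma_b.\tag{2}$$

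Thus $f$ vanishes on $H_a\cup H_b$. It is also invariant under $\sigma_b\sigma_a$, the rotation by $2\alpha$ about the axis.

**Rotate.** Suppose $f\ne0$. By (2), $f(z)>0$ for some $z$, necessarily off the axis. After rotating $z$ by a multiple of $2\alpha$, we may assume $-\alpha<\theta(z)\le\alpha$. Since $z$ lies on neither mirror, $0<|\theta(z)|<\alpha$. But $f(z)>0$ means that $P$ has a node at $z$, contradicting the choice of $b$. So $f=0$ for every initial color, and the colored clouds coincide. ∎

### A.2 Proof of Theorem 5.1

If all points of $P$ coincide, any $i,a$ will do, because $h_{ia}^{(1)}$ lists the features and shows that every $d_{ik}$ is zero.

Otherwise, choose $i$ with $p_i$ different from the centroid, and translate $P$ so that $p_i=0$. Then $v=\sum_kp_k\ne0$. Let $a$ be a node farthest from $\mathbb Rv$. Given $h_{ia}^{(3)}=h_{i'a'}'^{(3)}$, translate $P'$ so that $p'_{i'}=0$. The initial colors $h_{ij}^{(0)}$ and $h_{i'j}'^{(0)}$ now contain the norms and the features. Lemma 4.1 with $m\equiv1$ gives an isomorphism.

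If $N_{\rm in}\ge3$ and $P'$ has the same output as $P$, then the color $h_{ia}^{(3)}$ occurs in $P'$. Hence GeoNGNN is E(3)-complete. ∎

### A.3 Proof of Theorem 4.2

Put the centroid of each cloud at the origin, and let $S=\sum_k|p_k|^2$. Expanding squares gives the barycenter identities of Delle Rose et al.:

$$\sum_k d_{jk}^2=n|p_j|^2+S,\qquad\sum_{j,k}d_{jk}^2=2nS.$$

Within one cloud, $|p_j|$ is therefore a function of $h_j^{(1)}$, and hence of the stable color. This proves the first assertion.

Let $P$ be $\mathcal D$-asymmetric, so that $n\ge2$. Its color partition is stable at round $t=n-1$, so $\sum_k m(h_k^{(t)})p_k\ne0$ for some $m$. Let $P'$ have the same output after at least $t+3$ rounds. The identities give $S=S'$, so $h_j^{(t)}$ determines $|p_j|$ in both clouds. Every color $h_a^{(t+3)}$ of $P$ occurs in $P'$. Now apply Lemma 4.1 with $h^{(t)}$ as the initial colors. ∎

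### A.4 Proof of Theorem 5.2

Suppose that the first local aggregation is present. In the first layer, its unique marked entry $k=i$ reveals $d_{ij}$, so $s_{ij}^{(1)}$ determines $h_{ij}^{(0)}$. By induction and (1), $s_{ij}^{(l+1)}$ determines $h_{ij}^{(l)}$. With the second local aggregation, the same argument shows that $s_{ij}^{(l+1)}$ determines $h_{ji}^{(l)}$.

Either pooling order determines the multiset of all $s_{ij}^{(4)}$, and hence that of all $h_{ij}^{(3)}$. Theorem 5.1 applies. ∎

### A.5 Proof of Theorem 5.3

In each model, $e_{ij}^{(l+1)}$ determines

$$\Big(e_{ij}^{(l)},\ \{\!\{(e_{ki}^{(l)},d_{jk})\mid k\in[n]\}\!\}\Big).\tag{3}$$

For DimeNet and SphereNet, this is the law of cosines. For GemNet, the law of cosines gives $d_{ir}$ and $d_{jk}$ in each entry, and we keep the entries with $d_{ir}=0$. An angle adjacent to a side of length zero is not needed in these computations.

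Since the points are distinct, the marks can be read from the distances. We apply (3) four times.

1. The color $e_{ij}^{(1)}$ determines $x_i,x_j,d_{ij}$ and $\{\!\{(x_k,d_{ik},d_{jk})\mid k\in[n]\}\!\}$, hence both $h_{ij}^{(1)}$ and $h_{ji}^{(1)}$.
2. Therefore $e_{ij}^{(2)}$ determines $h_{ij}^{(2)}$.
3. The entry with $d_{jk}=0$ shows that $e_{ij}^{(3)}$ also determines $e_{ji}^{(2)}$, hence $h_{ji}^{(2)}$.
4. Therefore $e_{ij}^{(4)}$ determines $h_{ij}^{(3)}$.

Theorem 5.1 applies. ∎

## B Extended Analysis of GeoNGNN: Two Layers

Nothing in Appendix A depends on this section.

### B.1 Closest Pairs on the Sphere

**Lemma B.1.** *Let $U\subset\{z_2>0,\ z_3>0\}$ and $W\subset\{z_2>0,\ z_3<0\}$ be nonempty finite sets of unit vectors in $\mathbb R^3$. Then some point of one set has a unique nearest point in the other.*

*Proof.* Call $(u,w)\in U\times W$ *closest* if $\langle u,w\rangle$ takes its maximum value $\mu$. For such a pair there are unique $\beta,\gamma>0$ and $t\in\mathbb R$ with

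$$\beta u+\gamma w=q_t:=(t,1,0).$$

For any other $\tilde u\in U$,

$$\langle q_t,\tilde u\rangle<\beta+\gamma\mu=\langle q_t,u\rangle.$$

So $u$ is the unique maximizer of $\langle q_t,\cdot\rangle$ on $U$, and we say that $u$ *wins at $t$*. Likewise $w$ wins at $t$ in $W$. Distinct closest pairs therefore have distinct parameters $t$. Moreover, the parameters at which a given point wins form an interval, since they are defined by linear inequalities.

Take the closest pair $(u,w)$ with the least parameter $t$. If the lemma fails, there are other closest pairs $(u,\tilde w)$ and $(\tilde u,w)$, with parameters $t_1,t_2>t$. Then both $u$ and $w$ win at $\min(t_1,t_2)$. The pair with that parameter must be $(u,w)$, a contradiction. ∎

### B.2 Proof of Theorem 5.4

As in A.2, we may assume that not all points coincide. Choose $p_i$ farthest from the centroid $c$, and translate so that $p_i=0$ and $v=nc\ne0$. From $|p_k-c|\le|c|$ we get $2\langle p_k,c\rangle\ge|p_k|^2$. Thus $\langle p_k,v\rangle>0$ whenever $p_k\ne0$.

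Let $a$ be farthest from $\mathbb Rv$, and suppose that $h_{ia}^{(2)}=h_{i'a'}'^{(2)}$. Put $p'_{i'}=0$ and drop the indices $i,i'$. The steps *Align* and *Subtract* of A.1, carried out for $a$ alone, use only this equality. They finish the proof if $P\subset H_a$. Otherwise, with $\sigma=\sigma_a$, they let us move and renumber $P'$ so that

$$h_k^{(1)}=h_k'^{(1)}\quad\text{and}\quad p'_k\in\{p_k,\sigma p_k\}\qquad\text{for all }k.$$

Choose orthonormal coordinates in which $H_a=\{z_2=0\}$ and $v$ points along the positive third axis.

Suppose that the colored cloud $P$ equals neither $P'$ nor $\sigma P'$. For some initial color, the difference $f$ of $P$ and $P'$, defined as in A.1, is nonzero. For some possibly different initial color, the difference $g$ of $P$ and $\sigma P'$ is nonzero. Both functions are odd under $\sigma$, so they vanish on $H_a$. Since an initial color fixes the norm, each is supported on a single sphere about the origin.

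Rescale the supports of $f$ and $g$ to the unit sphere, obtaining sets $F$ and $G$. These are nonempty, $\sigma$-invariant and disjoint from $H_a$. Each of their elements is a positive multiple of some $p_k$ or $\sigma p_k$, so both sets lie in $\{z_3>0\}$.

Say that a nonzero vector *balances* a function if the function sums to zero on every plane perpendicular to that vector. The color $h_k^{(1)}$ determines $\{\!\{(h_j^{(0)},\langle p_k,p_j\rangle)\mid j\in[n]\}\!\}$. Hence a nonzero $p_k$ balances $f$ if $p'_k=p_k$, and it balances $g$ if $p'_k=\sigma p_k$. By oddness, $\sigma p_k$ balances the same function. So every element of $F\cup G$ balances $f$ or $g$.

No $u\in F$ balances $f$, because the tangent plane to the supporting sphere in direction $u$ contains exactly one point of the support. Hence every $u\in F$ balances $g$. In particular, the minimum of $\langle u,\cdot\rangle$ on $G$ is attained at least twice. Since $G=\sigma G$, every minimizer lies on the opposite side of $H_a$ from $u$. The same holds with $F$ and $G$ exchanged.

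Now set

$$U=F\cap\{z_2>0\},\qquad W=(-G)\cap\{z_2>0\}.$$

These sets satisfy the hypotheses of Lemma B.1, yet every point of either has at least two nearest points in the other. This contradiction shows that $P=P'$ or $P=\sigma P'$. Completeness for $N_{\rm in}\ge2$ follows as in A.2. ∎
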